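\documentclass[11pt]{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{natbib}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\wto}{\stackrel{w}{\rightarrow}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\x}{\mathsf{x}}
\newcommand{\vt}{\vartheta}

\begin{document}

\title{An Elementary Proof of Bootstrap Validity for Tests of\\ Nonlinear Cointegration under Heteroskedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives an elementary proof of the main theorem of \citet{HM} on the fixed-regressor wild bootstrap for a KPSS-type test of nonlinear cointegration. A block-averaging inequality replaces the limit theory of the nonlinear least squares estimators, and one fourth-moment bound on the residuals controls the bootstrap under both hypotheses. For models that are linear in the parameters, we treat the original algorithm unchanged. For other models the printed theorem can fail, as two examples show, and we prove it after two adjustments to the algorithm. We also derive the asymptotic level and the consistency of the test.
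\end{abstract}

\section{Introduction}

Long-run economic relations, such as money demand or the environmental Kuznets curve, are often nonlinear, and the variances of the series involved change over time. A cointegration test for such data must cope with both features, as well as with serial correlation and endogeneity.

\citet{Shin} turned the stationarity test of \citet{KPSS} into a test of the null of cointegration. \citet{CT} made it robust to variance breaks by means of the fixed-regressor bootstrap of \citet{H00}. \citet{SC} and \citet{CS} carried the leads-and-lags regression of \citet{S91} over to nonlinear models. \citet{HM}, henceforth HM, join these two lines of work. Their main result, Theorem 3, states that the bootstrap statistic reproduces the limiting null distribution and stays bounded under the alternative. Their Corollary 1 deduces the level and the consistency of the test.

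HM's proof is the only one we know. It passes through the limit distributions of two nonlinear estimators, the limit distributions of the associated test statistics, and the divergence rates of the estimators under the alternative. These are obtained by adapting the proofs of \citet{SC} and \citet{CS}, which rest on weak convergence of dependent sums to stochastic integrals.

Our contribution is a proof of the theorem that needs none of these results. It has three steps.
\begin{enumerate}
\item Block averages nearly preserve smooth functions of the regressors and nearly annihilate the errors. By the Cauchy--Schwarz inequality, the two are nearly orthogonal.
\item This crude bound is enough to show that the suitably scaled residuals have a bounded empirical fourth moment, under the null and under the alternative.
\item Given the data, the bootstrap errors are Gaussian. The fourth moment bounds every remainder, and the limit follows from the convergence of a covariance function.
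\end{enumerate}
From time series theory we import only two classical facts about stationary mixing sequences, which are stated in the proof of Lemma \ref{lem:mom}. A stochastic-integral limit is needed for the level of the test, though not for the theorem. We prove it directly.

The theorem cannot be proved exactly as printed, because it is false for some regression functions. If the model is not linear in its parameters, we add the fitted function to the bootstrap errors and keep the Gauss--Newton step inside the parameter space. Remarks \ref{rem:centre} and \ref{rem:step} show that neither adjustment can simply be dropped. We also list as an assumption the error decomposition through which HM define their limit, since their numbered assumptions do not imply it. No moment, mixing, smoothness or bandwidth condition is strengthened.

The individual tools are known. The use of conditional Gaussianity goes back to \citet{H96} and is shared with \citet{CT} and HM. That the bootstrap limit must be read conditionally on the regressors is due to \citet{GHLT} and \citet{CG}. Blocking arguments of our kind appear in \citet{H92}, the treatment of a growing Gram matrix follows \citet{Berk}, and the ``basic inequality'' of least squares is standard \citep{vdG}.

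Section \ref{sec:model} sets out the model. Section \ref{sec:test} states the results and compares them with those of HM. Section \ref{sec:concl} concludes, and Appendix \ref{app} contains the proofs.

On notation: $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\|a\|_4^4:=\sum_ta_t^4$ and $\|a\|_\infty:=\max_t|a_t|$. Orders of magnitude of vectors and matrices refer to $\|\cdot\|$. We write $P_A$ for the orthogonal projection on the columns of $A$, $M_A:=I-P_A$, and $a\circ z$ for the entrywise product. The superscript in $\Pr^b$ and $E^b$ means conditioning on the data, while $O_p$ and $o_p$ refer to the joint law of data and multipliers. The constants $c,C>0$ do not depend on $T$.

\section{The Model and Assumptions}\label{sec:model}

We work with HM's triangular array. For a fixed $T_0>0$ and $t=1,\ldots,T$,
\[
y_t=h(X_t,\vt_0)+u_t,\qquad X_t:=(t_T,x_{tT}')':=\big(T_0t/T,\ (T_0/T)^{1/2}x_t'\big)',
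\]
where $h(X_t,\vt)=\sum_{j=0}^q\delta_jt_T^j+g(x_{tT},\theta)$ and $\vt=(\delta',\theta')'\in\mathbb{R}^k$. We write $\dot h:=\partial h/\partial\vt$. The $d$-dimensional regressor and the error satisfy
\[
x_t=x_{t-1}+v_t,\qquad u_t=\zeta_{u,t}+\mu_t,\qquad \mu_t=\mu_{t-1}+\rho_\mu\zeta_{\mu,t},
\]
with $x_0=O_p(1)$ and $\mu_0=0$. The hypotheses are $H_0:\rho_\mu=0$ and $H_1:\rho_\mu\neq0$.

\begin{assumption}\label{a:zeta}
$\zeta_t:=(\zeta_{u,t},v_t',\zeta_{\mu,t})'=\Sigma^{1/2}(t/T)\zeta_t^*$, where:
\begin{enumerate}
\item $\{\zeta_t^*\}$ is stationary with zero mean and unit variance. For some $r>4$ it has a finite $r$-th moment and is strong mixing of size $-4r/(r-4)$.
\item $\Sigma$ is non-random, positive definite and c\`adl\`ag on $[0,1]$. Outside $[0,1]$ it is extended by its end values.
\item The spectral density $f^*$ of $\{\zeta_t^*\}$ satisfies $\Sigma^{1/2}(s)f^*(\lambda)\Sigma^{1/2}(s)'\ge cI$ for all $s$ and $\lambda$.
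\end{enumerate}
\end{assumption}

Let $\Gamma:=2\pi f^*(0)$ and $\Omega(s):=\Sigma^{1/2}(s)\Gamma\Sigma^{1/2}(s)'$. For a standard Brownian motion $B$, put $B_\Omega(s)=(B_u(s),B_x(s)',B_\mu(s))':=\int_0^s\Omega^{1/2}\dd B$. The regressor path and its limit are $\X_T(s):=X_{\lfloor Ts\rfloor}$ and $\X(s):=(T_0s,T_0^{1/2}B_x(s)')'$.

\begin{assumption}\label{a:h}
\
\begin{enumerate}
\item $\vt_0$ is interior to the compact parameter space $\Theta$, and $h$ is three times continuously differentiable on $\mathbb{R}^{1+d}\times\Theta^*$ for an open set $\Theta^*\supset\Theta$.
\item Almost surely, for each $\vt\in\Theta\setminus\{\vt_0\}$ there is an $s$ with $h(\X(s),\vt)\ne h(\X(s),\vt_0)$.
\item Almost surely $\mathcal{K}(\X)>0$, where $\mathcal{K}(\x):=\int_0^1\dot h(\x(s),\vt_0)\dot h(\x(s),\vt_0)'\dd s$.
\end{enumerate}
\end{assumption}

These conditions are contained in HM's Assumptions 1--6, and we maintain them throughout. The next one is the decomposition in HM's Section 3.3. It is part of what we mean by ``under $H_0$'' and is not used under $H_1$.

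\begin{assumption}\label{a:e}
Under $H_0$, $u_t=\sum_{j\in\mathbb{Z}}\pi_j'v_{t-j}+e_t$, where $\sum_j(1+|j|)\|\pi_j\|<\infty$ and $E(e_tv_s)=0$ for all $s,t$. Moreover, $e_t=\sigma_e(t/T)e_t^*$ with $\sigma_e$ positive and c\`adl\`ag. The sequence $\{e_t^*\}$ is stationary with unit variance, and its autocovariances $\gamma(j)$ are absolutely summable with sum $\gamma_e$.
\end{assumption}

HM present this as a consequence of their other assumptions, but it is a restriction. For example, let $\zeta_t^*$ be i.i.d., $d=1$ and $Ev_t^2=1$. The decomposition then forces $E(u_tv_t)=\pi_0$, which excludes a break in this covariance.

\begin{lemma}\label{lem:mom}
\
\begin{enumerate}
\item Let each of $\xi_t,\tilde\xi_t$ be a component of $\zeta_t$ or, under $H_0$, equal to $e_t$. For finitely many non-random coefficients,
\[
\operatorname{Var}\Big(\sum_{s,t}c_{st}\xi_s\tilde\xi_t\Big)\le C\sum_{s,t}c_{st}^2,\qquad E\Big(\sum_tc_t\xi_t\Big)^4\le C\Big(\sum_tc_t^2\Big)^2.
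\]
For vector coefficients, $\operatorname{Var}(\sum_tc_t'\zeta_t)\ge c\sum_t\|c_t\|^2$.
\item $T^{-1/2}\sum_{t\le Ts}\zeta_t\wto B_\Omega(s)$ as processes on $[0,1]$. In particular, $\X_T\wto\X$.
\end{enumerate}
\end{lemma}

\section{Tests for Nonlinear Cointegration}\label{sec:test}

\subsection{Roadmap}

Section \ref{sec:dnls} defines the statistic and describes the residuals of any sample that consists of a regression function plus noise. Section \ref{sec:boot} applies this description to the original sample and to the bootstrap sample.

The number $K\ge1$ of leads and lags and the truncation lag $l\ge1$ satisfy
\begin{equation}\label{eq:rates}
K^3/T\to0,\qquad l/T\to0,\qquad\text{and, under $H_0$,}\quad T^{1/2}\sum_{|j|>K}\|\pi_j\|\to0.
\end{equation}
Vectors such as $y$, $u$, $\mu$, $e$ and $h(\vt):=(h(X_t,\vt))_t$ are indexed by the $N:=T-2K-1$ dates $t=K+2,\ldots,T-K$. The matrix $G(\vt)$ has rows $\dot h(X_t,\vt)'$, and $V$ has rows $V_t':=(v_{t+K}',\ldots,v_{t-K}')$. We put $\pi^K:=(\pi_{-K}',\ldots,\pi_K')'$.

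\subsection{Dynamic nonlinear least squares}\label{sec:dnls}

The dynamic nonlinear least squares (DNLS) estimator has two steps. First, $\hat\vt$ minimizes $\sum_t(y_t-h(X_t,\vt))^2$ over $\Theta$, using all available dates. Second, $(\hat\vt^{(1)},\hat\pi)$ minimizes the Gauss--Newton criterion
\begin{equation}\label{eq:gn}
\big\|y-h(\hat\vt)-G(\hat\vt)(\vt-\hat\vt)-V\pi\big\|.
\end{equation}
The residual vector is $\hat e:=y-h(\hat\vt^{(1)})-V\hat\pi$. In the \emph{linear case} $h(\vt)=G\vt$, which includes polynomial regressions, \eqref{eq:gn} is minimized without restriction. Otherwise we require $\vt\in\Theta$, because $h$ need not even be defined far from $\Theta$.

Let $S$ be the $N\times N$ matrix with entries $1/N$ on and below the diagonal and zeros above it. Let $W_{st}:=w(|s-t|,l)$, where $w(0,l)=1$, $|w|\le1$ and $w(j,l)=0$ for $j>l$. HM's statistic is
\[
\hat\eta:=\eta(\hat e),\qquad\eta(a):=\frac{\|Sa\|^2}{N^{-1}a'Wa},
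\]
with $\eta(a):=\infty$ if the denominator vanishes. Note that $\eta$ is scale invariant.

To analyze it, set $\tau:=(K/N)^{1/4}$, so that
\begin{equation}\label{eq:tau}
\tau^2\sqrt N=\sqrt K,\qquad\tau\sqrt K\to0.
\end{equation}
Cut the $N$ dates into consecutive blocks with lengths between $m:=\lceil\tau^2N\rceil$ and $2m$. Let $J$ be the orthogonal projection that replaces each entry of a vector by its block mean. Then
\[
\|J\|_F\le\tau^{-1},\qquad\|S\|_F\le1,\qquad\|W\|_F^2\le3lN,\qquad\|W\|\le3l.
\]
We call a random vector $\phi$ \emph{slow} if
\[
\phi=O_p(\sqrt N)\qquad\text{and}\qquad\phi-J\phi=O_p(\tau\sqrt N).
\]
We call $\xi$ a \emph{noise} if it obeys the following bounds, as white noise independent of $V$ would:
\[
A\xi=O_p(\|A\|_F)\ \text{ for }A\in\{I,J,S,W\},\qquad V'A\xi=O_p(\sqrt K\|A\|_F)\ \text{ for }A\in\{I,W\}.
\]
Below, $z$ is a vector of i.i.d.\ standard normal variables independent of the data.

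\begin{lemma}\label{lem:orth}
\
\begin{enumerate}
\item With probability tending to one, $cNI\le V'V\le CNI$. For non-random $A$, $AV=O_p(\sqrt K\|A\|_F)$.
\item The vector $\mu/\sqrt N$ is slow. So are $h(\vt)$ and its first and second partial derivatives in $\vt$, uniformly on $\Theta$. If $\phi$ is slow and $\xi$ is a noise, then, with the same uniformity,
\begin{equation}\label{eq:orth}
\xi'\phi=O_p(\tau N),\quad V'\phi=O_p(\tau N),\quad P_V\phi=O_p(\tau\sqrt N),\quad P_V\xi=O_p(\sqrt K).
\end{equation}
\item Under $H_0$, $e$ and $u-V\pi^K$ are noises, and their difference is $o_p(1)$.
\item If $a$ is a function of the data with $\|a\|_4^4=O_p(N)$, then $\xi:=a\circ z$ is a noise and $\xi'W\xi=\|a\|^2+o_p(N)$.
\end{enumerate}
\end{lemma}

The next lemma shows that fitting the leads and lags does not affect the statistic.

\begin{lemma}\label{lem:stat}
Let $a=\xi-f-Vb$, where $\xi$ is a noise, $f=O_p(1)$ and $Vb=O_p(\sqrt K)$. Then
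\[
Sa=S(\xi-f)+o_p(1)=O_p(1),\qquad a'Wa=\xi'W\xi+o_p(N).
\]
\end{lemma}

\begin{proposition}\label{prop:res}
Consider a sample $y=h(\vt_c)+\varepsilon$ with $\varepsilon=V\pi_c+\xi$, where $\vt_c\in\Theta$, $\vt_c\pto\vt_0$, $\pi_c=O(1)$ and $\xi$ is a noise. Suppose that its first-step estimate $\hat\vt$ satisfies
\begin{equation}\label{eq:fit}
\|y-h(\hat\vt)\|^2\le\|\varepsilon\|^2+O_p(K).
\end{equation}
Put $G:=G(\vt_c)$.
\begin{enumerate}
\item With probability tending to one, the restriction $\vt\in\Theta$ in \eqref{eq:gn} does not bind. The DNLS residual vector is $\xi-f-Vb$, where $\|f\|_\infty=o_p(1)$ and $Vb=O_p(\sqrt K)$.
\item If $G'\varepsilon$ and $G'\xi$ are $O_p(\sqrt N)$, then $f=P_G\xi+o_p(1)=O_p(1)$.
\end{enumerate}
\end{proposition}

The term $O_p(K)$ in \eqref{eq:fit} allows for the $2K+1$ dates that enter only the first step.

\subsection{Bootstrap procedure}\label{sec:boot}

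The test is carried out as follows.
\begin{enumerate}[label=\arabic*.]
\item Compute $\hat\vt$, $\hat e$ and $\hat\eta$ from the data.
\item Set $e^b:=\hat e\circ z$ and $y^b:=h(\hat\vt)+e^b$.
\item Apply both DNLS steps to $y^b$ with the regressors held fixed. Call the residual vector $\hat e^b$ and set $\hat\eta^b:=\eta(\hat e^b)$.
\item Reject at level $\alpha$ if $p_T^b:=\Pr^b(\hat\eta^b>\hat\eta)<\alpha$.
\end{enumerate}
HM use $y^b=e^b$, on the ground that the residuals do not depend on the parameter. In the linear case this is true, and the algorithm above gives exactly their statistics.

To describe the limit, let $B_e$ be a standard Brownian motion independent of $B_x$. Put $B_{e,\sigma}(s):=\int_0^s\sigma_e\dd B_e$ and $\bar\sigma_e^2:=\int_0^1\sigma_e^2(s)\dd s$. For a non-random path $\x$ with $\mathcal{K}(\x)>0$, let $F(s,\x):=\int_0^s\dot h(\x(r),\vt_0)\dd r$ and
\[
Y(s,\x):=B_{e,\sigma}(s)-F(s,\x)'\mathcal{K}(\x)^{-1}\int_0^1\dot h(\x(r),\vt_0)\dd B_{e,\sigma}(r).
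\]
Let $\Lambda(\cdot\mid\x)$ be the distribution function of $\bar\sigma_e^{-2}\int_0^1Y(s,\x)^2\dd s$, defined arbitrarily if $\mathcal{K}(\x)$ is singular. Thus $\Lambda(\cdot\mid\X)$ is the conditional distribution function, given $\X$, of HM's limit
\[
\eta_\infty:=\bar\sigma_e^{-2}\int_0^1Y(s,\X)^2\dd s.
\]

\begin{theorem}\label{thm}
Let Assumptions \ref{a:zeta}--\ref{a:e} and \eqref{eq:rates} hold.
\begin{enumerate}
\item Under $H_0$,
\[
\sup_{x\in\mathbb{R}}\big|{\Pr}^b(\hat\eta^b\le x)-\Lambda(x\mid\X_T)\big|\pto0,
\]
and $\Lambda(\cdot\mid\X_T)\wto\Lambda(\cdot\mid\X)$ in the uniform norm. In particular, $\hat\eta^b\wto\eta_\infty$.
\item Under $H_1$, $\hat\eta^b=O_p(1)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Under the same conditions:
\begin{enumerate}
\item If $H_0$ holds and $w(j,l)\to1$ for each $j$, then $\hat\eta\wto\eta_\infty$ and $p_T^b\wto\mathcal{U}[0,1]$.
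\item If $H_1$ holds, then $1/\hat\eta=O_p(l/T)$. If also the variance estimate $N^{-1}\hat e'W\hat e$ is nonnegative, as it is for the Bartlett kernel, then $p_T^b\pto0$.
\end{enumerate}
\end{corollary}

\begin{remark}
Theorem \ref{thm}(i) spells out HM's weak convergence in probability for a limit law that depends on the regressors. We have also corrected two misprints. HM's Proposition 3 has $K^3/T\to\infty$, which would permit more regressors than observations. The display in their Theorem 3(i) mixes $\sigma_e$ with $\omega_e=\gamma_e^{1/2}\sigma_e$, whereas their proof uses $\sigma_e$ throughout. Using $\omega_e$ throughout gives the same $\eta_\infty$.
\end{remark}

In the next two remarks, $d=1$, $q=0$, the $\zeta_t$ are i.i.d.\ standard normal and the kernel is Bartlett's. All assumptions hold. We write $M$ for the residual projection of the regression on $(1,x_{tT},V_t')$.

\begin{remark}\label{rem:centre}
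\emph{Without the term $h(\hat\vt)$ in step 2, part (i) can fail.} Take $g(x,\theta)=\theta x+x^2$ and let $\phi_0:=(x_{tT}^2)_t$. HM's algorithm gives $\hat e=Mu$ and $\hat e^b=Me^b-M\phi_0$. The proof of Theorem \ref{thm}(i), applied to $g=\theta x$, shows that $SMe^b=O_p(1)$. The vector $\phi_0$ is slow, and $B_x^2$ is not an affine function of $B_x$. The computation leading to \eqref{eq:H1} therefore shows that $N^{-1}\|SM\phi_0\|^2$ has a positive weak limit. The denominator of $\hat\eta^b$ is $O_p(l)$, so $\hat\eta^b\pto\infty$ under $H_0$.
\end{remark}

\begin{remark}\label{rem:step}
\emph{Without the restriction in \eqref{eq:gn}, part (ii) can fail}, for either choice of $y^b$. Take $g(x,\theta)=\theta x+\psi(\theta)$, where $\psi$ is smooth, vanishes near the parameter space and equals $\theta^4$ for large $|\theta|$. The second step is then a linear regression, and $\hat e=Mu-\psi(\hat\theta^{(1)})\iota$, where $\iota$ is the vector of ones. Under $H_1$, $T^{-1/2}\hat\theta^{(1)}$ has an almost surely nonzero weak limit by \eqref{eq:beta}, and $Mu=O_p(T)$. Hence the $\hat e_t$ are uniformly of exact order $T^2$. The bootstrap slope is then conditionally normal with a standard deviation of exact order $T^{3/2}$. So $\hat e^b$ is the sum of $Me^b=O_p(T^{5/2})$ and a multiple of $\iota$ with a coefficient of exact order $T^6$. It follows that $\hat\eta^b\ge(1+o_p(1))N/(9l)$.
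\end{remark}

\section{Concluding remarks}\label{sec:concl}

The bootstrap theorem asks little of the original residuals. After scaling, they need a bounded empirical fourth moment and an average square that does not vanish. Under the null, their cumulated squares must also recover the variance profile. Block averaging delivers these properties for all $K=o(T^{1/3})$. The finer behavior of the original sample matters only for the limit of $\hat\eta$ itself.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
We use two facts about a stationary zero-mean sequence that has a finite moment of order $r>4$ and strong mixing coefficients with $\sum_jj^2\alpha_j^{1-4/r}<\infty$. First, its autocovariances and fourth-order cumulants are absolutely summable \citep[Lemma 1]{A91}. Second, if its long-run variance $\Gamma$ is positive definite, its partial sum process, divided by $\sqrt T$, converges weakly to $\Gamma^{1/2}B$ \citep{PD}. Both apply to $\{\zeta_t^*\}$.

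(i) Suppose first that $\xi_t$ and $\tilde\xi_t$ are components of $\zeta_t^*$. The covariance of $\xi_s\tilde\xi_t$ and $\xi_{s'}\tilde\xi_{t'}$ is a fourth cumulant plus two products of autocovariances. Hence the covariance matrices of the families $(\xi_t)_t$ and $(\xi_s\tilde\xi_t)_{s,t}$ have bounded absolute row sums, and therefore bounded norms. This gives the first bound and $E(\sum c_t\xi_t)^2\le C\sum c_t^2$. Taking $c_{st}=c_sc_t$ then gives the second bound.

The sequences in the lemma arise from $\{\zeta_t^*\}$ through bounded multipliers and summable filters. These maps are bounded on $\ell^2$, uniformly in $T$, so absorbing them into the coefficients changes only $C$. Finally, $f^*$ and $\Sigma$ are bounded, so Assumption \ref{a:zeta}(iii) bounds both away from zero. This gives the lower bound.

(ii) If $\Sigma^{1/2}$ is a step function, the claim follows from the second fact. In general $\Sigma^{1/2}$ is a uniform limit of step functions, and the second-moment bound carries the convergence of the finite-dimensional distributions over. The fourth-moment bound gives tightness \citep[Section 12]{Bill}.
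\end{proof}

By Lemma \ref{lem:mom}(ii), $\max_t\|X_t\|=O_p(1)$. On the ball of this radius, $h$ and its derivatives up to order three are therefore $O_p(1)$, uniformly on $\Theta$. Moreover, $N^{-1}G(\vt_c)'G(\vt_c)\wto\mathcal{K}(\X)>0$ whenever $\vt_c\pto\vt_0$. We use these facts without further mention.

\begin{proof}[Proof of Lemma \ref{lem:orth}]
(i) By Lemma \ref{lem:mom}(i), the eigenvalues of $EV'V$ lie in $[cN,CN]$, and
\[
E\|V'V-EV'V\|_F^2\le CK^2N=o(N^2),\qquad E\|AV\|_F^2\le CK\|A\|_F^2.
\]

(ii) Let $\underline t$ be the first date in the block of $t$. Then $\|\phi-J\phi\|^2\le\sum_t(\phi_t-\phi_{\underline t})^2$, while $E\|X_t-X_{\underline t}\|^2$ and $E(\mu_t-\mu_{\underline t})^2/N$ are at most $C\tau^2$. With the mean value theorem, this shows that the listed vectors are slow.

Let $Z$ be $\xi$ or $V$. Then $Z=O_p(\sqrt N)$ and $JZ=O_p(\sqrt K/\tau)=O_p(\tau\sqrt N)$. Hence
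\[
\|Z'\phi\|\le\|JZ\|\,\|\phi\|+\|Z\|\,\|\phi-J\phi\|=O_p(\tau N).
\]
The bounds on $P_V\phi$ and $P_V\xi$ now follow from (i) and $V'\xi=O_p(\sqrt{KN})$.

(iii) Since $E(e_tv_s)=0$, Lemma \ref{lem:mom}(i) gives $E\|Ae\|^2\le C\|A\|_F^2$ and $E\|V'Ae\|^2\le CK\|A\|_F^2$. Also, $E\|u-V\pi^K-e\|^2\le CN(\sum_{|j|>K}\|\pi_j\|)^2\to0$. By (i), adding an $O_p(1)$ vector to a noise gives a noise.

(iv) For a matrix $Q$ that is a function of the data and has columns $Q_t$,
\[
E^b\|Q\xi\|^2=\sum_ta_t^2\|Q_t\|^2\le\|a\|_4^2\Big(\sum_t\|Q_t\|^4\Big)^{1/2}.
\]
The columns of each $A\in\{I,J,S,W\}$ satisfy $\|A_t\|^2\le C\|A\|_F^2/N$, and $E\|V'A_t\|^4\le CK^2\|A_t\|^4$ by Lemma \ref{lem:mom}(i). Taking $Q=A$ and $Q=V'A$ shows that $\xi$ is a noise. Given the data, $\xi'W\xi$ has mean $\|a\|^2$ and variance $2\sum_{s,t}W_{st}^2a_s^2a_t^2\le6l\|a\|_4^4=o_p(N^2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stat}]
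By Lemma \ref{lem:orth}(i), $b=O_p(\sqrt{K/N})$, so $SVb=O_p(K/\sqrt N)=o_p(1)$ and $WVb=O_p(K\sqrt l)$. The first claim follows. For the second,
\begin{align*}
a'Wa-\xi'W\xi&=-2f'W\xi-2b'V'W\xi+f'Wf+(2f+Vb)'WVb\\
&=O_p\big(\sqrt{lN}+K\sqrt l+l+\sqrt{K^3l}\big)=o_p(N).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:res}]
\emph{First step.} Let $\Delta:=\hat\vt-\vt_c$ and $D:=h(\hat\vt)-h(\vt_c)$. Expanding \eqref{eq:fit} gives the basic inequality
\begin{equation}\label{eq:basic}
\|D\|^2\le2D'\varepsilon+O_p(K).
\end{equation}
By \eqref{eq:orth}, the right side is $O_p(\tau N)$. Thus $N^{-1}\|h(\hat\vt)-h(\vt_0)\|^2\pto0$. The infimum of $N^{-1}\|h(\vt)-h(\vt_0)\|^2$ outside any open neighborhood of $\vt_0$ has a positive weak limit, by the continuous mapping theorem, compactness and Assumption \ref{a:h}(ii). Hence $\hat\vt\pto\vt_0$, and we may work in a ball around $\vt_0$ inside $\Theta$.

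Taylor's theorem and \eqref{eq:orth} give $D'\varepsilon=\Delta'G'\varepsilon+O_p(\tau N)\|\Delta\|^2$. So \eqref{eq:basic} becomes $\Delta'(G'G+o_p(N))\Delta\le2\Delta'G'\varepsilon+O_p(K)$, and
\[
\|\Delta\|\le O_p(1)\big(\|G'\varepsilon\|/N+\tau^2\big).
\]
This is always $O_p(\tau)$, by \eqref{eq:orth}. In case (ii) it is $O_p(\tau^2)$.

\emph{Second step.} Put $\hat G:=G(\hat\vt)$, $\beta:=\vt-\vt_c$ and $b:=\pi-\pi_c$. The criterion \eqref{eq:gn} equals $\|\xi+R-\hat G\beta-Vb\|$, where $R:=\hat G\Delta-D=O_p(\sqrt N\|\Delta\|^2)$. Its unrestricted minimizer solves
\[
\hat G'M_V\hat G\beta=\hat G'M_V(\xi+R),\qquad Vb=P_V(\xi+R-\hat G\beta).
\]
By \eqref{eq:orth} and the mean value theorem, $P_V\hat G=O_p(\tau\sqrt N)$ and $(\hat G-G)'\xi=O_p(\tau N\|\Delta\|)$. The first equation therefore reads
\begin{equation}\label{eq:normal}
\big(G'G+o_p(N)\big)\beta=G'\xi+O_p\big(\tau N\|\Delta\|+\tau\sqrt{KN}\big).
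\end{equation}
Thus $\beta=O_p(\tau)$, and $\vt_c+\beta\in\Theta$ with probability tending to one. The second equation gives $Vb=O_p(\sqrt K+\tau^2\sqrt N)=O_p(\sqrt K)$. The residual vector is $\xi-f-Vb$ with $f:=h(\vt_c+\beta)-h(\vt_c)$. This proves (i).

In case (ii), the remainder in \eqref{eq:normal} is $O_p(\tau\sqrt{KN})=o_p(\sqrt N)$ by \eqref{eq:tau}. Hence $\beta=(G'G)^{-1}G'\xi+o_p(N^{-1/2})=O_p(N^{-1/2})$, and $f=G\beta+O_p(\sqrt N\|\beta\|^2)=P_G\xi+o_p(1)=O_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
(i) \emph{The original residuals.} Apply Proposition \ref{prop:res}(i) with $\vt_c=\vt_0$, $\pi_c=\pi^K$ and $\varepsilon=u$. Condition \eqref{eq:fit} holds because $\sum_{t=1}^Tu_t^2=\|u\|^2+O_p(K)$. We obtain $\hat\vt\pto\vt_0$ from its proof, and
\[
\|\hat e-e\|_4\le o_p(1)+N^{1/4}\|f\|_\infty+\|Vb\|=o_p(N^{1/4}).
\]
Hence $\|\hat e\|_4^4=O_p(N)$ and $\hat e-e=o_p(\sqrt N)$. By Lemma \ref{lem:mom}(i), partial sums of $e_t^2$ have variance $O(N)$. Therefore
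\begin{equation}\label{eq:profile}
\nu_T(s):=N^{-1}\sum_{t\le Ts}\hat e_t^2\pto\int_0^s\sigma_e^2(r)\dd r.
\end{equation}
By monotonicity, the convergence is uniform in $s$.

\emph{The bootstrap residuals.} By Lemma \ref{lem:orth}(iv), $e^b$ is a noise. With $G:=G(\hat\vt)$, we have $E^b\|G'e^b\|^2=\sum_t\hat e_t^2\|\dot h(X_t,\hat\vt)\|^2=O_p(N)$. So Proposition \ref{prop:res}(ii) applies to $y^b$, with $\vt_c=\hat\vt$ and $\pi_c=0$. Lemmas \ref{lem:stat} and \ref{lem:orth}(iv) then give
\begin{equation}\label{eq:quad}
\hat\eta^b=\bar\sigma_e^{-2}\|SM_Ge^b\|^2+o_p(1)=\bar\sigma_e^{-2}\int_0^1Y_T(s)^2\dd s+o_p(1),
\end{equation}
where $\sqrt N\,Y_T(s)$ is the sum of the first $\lceil Ns\rceil$ entries of $M_Ge^b$.

\emph{The limit.} Number the dates $1,\ldots,N$ and let $G_i'$ be the rows of $G$. Given the data, $Y_T$ is a centered Gaussian process with covariance function
\[
N^{-1}\sum_i\kappa_i(s)\kappa_i(s')\hat e_i^2,\qquad\kappa_i(s):=\mathbf{1}(i\le\lceil Ns\rceil)-\Big(\sum_{j\le\lceil Ns\rceil}G_j\Big)'(G'G)^{-1}G_i.
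\]
This depends on the data only through $(\X_T,\hat\vt,\nu_T)$. By Skorohod's representation, we may assume that this triple converges almost surely. Fix an outcome for which it converges, with a continuous limit path $\x$ such that $\mathcal{K}(\x)>0$.

The covariance functions are then uniformly bounded and, by \eqref{eq:profile}, converge pointwise to that of $Y:=Y(\cdot,\x)$. Gaussian moments are polynomials in the covariances. By bounded convergence, for each $j$,
\[
E^b\Big(\int_0^1Y_T^2\Big)^j=\int_{[0,1]^j}E^b\big[Y_T(s_1)^2\cdots Y_T(s_j)^2\big]\dd s\ \to\ E\Big(\int_0^1Y^2\Big)^j\le C^jj!.
\]
So $\int Y_T^2$ converges in law to $\int Y^2$ by the method of moments. The process $Y$ is not zero, since it differs from $B_{e,\sigma}$ by a differentiable function. Thus $\int Y^2$ is a nontrivial weighted sum of independent $\chi^2_1$ variables, and $\Lambda(\cdot\mid\x)$ is continuous. The conditional distribution function of $\bar\sigma_e^{-2}\int Y_T^2$ therefore converges to it uniformly. The same argument, applied to $Y(\cdot,\x_T)$, shows that
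\begin{equation}\label{eq:cont}
\sup_x|\Lambda(x\mid\x_T)-\Lambda(x\mid\x)|\to0\quad\text{whenever }\x_T\to\x\text{ uniformly}.
\end{equation}
This proves (i) for the leading term of \eqref{eq:quad}. By Markov's inequality, the bootstrap probability that the remainder exceeds a given $\epsilon>0$ in absolute value is $o_p(1)$. Since $\Lambda(\cdot\mid\X)$ is uniformly continuous, the remainder has no effect.

\medskip
(ii) \emph{The original residuals.} Put $a:=\hat e/\sqrt N$ and $\phi_0:=\mu/\sqrt N$. We claim that
\begin{equation}\label{eq:a}
a=M_V\phi+O_p(1),
\end{equation}
where $\phi$ is slow and its path converges weakly to a continuous process $U$ that almost surely does not vanish identically.

Outside the linear case, both estimates of $\vt$ lie in $\Theta$. Every term built from $h$ or $G$ in \eqref{eq:gn} and in the residual is then $O_p(\sqrt N)$. By the normal equation for $\pi$,
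\begin{equation}\label{eq:any}
\text{the residual vector of any sample $y$ is }M_Vy+O_p(\sqrt N).
\end{equation}
As $y=\mu+O_p(\sqrt N)$, \eqref{eq:a} holds with $\phi=\phi_0$ and $U=\rho_\mu B_\mu$.

In the linear case, the residual map is an orthogonal projection that annihilates $h(\vt)$. So \eqref{eq:a} holds with $\phi=\phi_0-G\beta$, where, by \eqref{eq:orth},
\begin{equation}\label{eq:beta}
\beta:=(G'M_VG)^{-1}G'M_V\phi_0=(G'G)^{-1}G'\phi_0+o_p(1).
\end{equation}
Here $U$ is the residual of the $L^2[0,1]$ projection of $\rho_\mu B_\mu$ on the $k$ components of $\dot h(\X(\cdot),\vt_0)$. Since $\Omega\ge cI$, the values of $B_\mu$ at $k+1$ distinct positive times have a joint density given $B_x$. Hence $U\not\equiv0$ almost surely, which proves the claim.

By \eqref{eq:orth}, $P_V\phi=Vb$ with $b=O_p(\tau)$. Thus
\[
\|P_V\phi\|_4^4\le\|b\|^4\sum_t\|V_t\|^4=O_p(\tau^4K^2N)=O_p(K^3)=o_p(N).
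\]
So $\|a-\phi\|_4^4=o_p(N)$, and the continuous mapping theorem gives
\begin{equation}\label{eq:H1}
\|a\|_4^4=O_p(N),\qquad\frac{\|a\|^2}{N}\wto\int_0^1U^2>0,\qquad\frac{\|Sa\|^2}{N}\wto\int_0^1\Big(\int_0^sU\Big)^2\dd s>0.
\end{equation}

\emph{The bootstrap residuals.} By Lemma \ref{lem:orth}(iv), $\xi:=a\circ z=e^b/\sqrt N$ is a noise. Moreover,
\[
\hat e^b/\sqrt N=\xi-P_V\xi+O_p(1).
\]
Outside the linear case, this follows from \eqref{eq:any}. In the linear case, the last term is $-M_VG(G'M_VG)^{-1}G'M_V\xi$. It is $O_p(1)$ because $E^b\|G'\xi\|^2=O_p(N)$ and $G'P_V\xi=O_p(\tau\sqrt{KN})=o_p(\sqrt N)$.

By Lemma \ref{lem:stat}, the numerator of $\hat\eta^b=\eta(\hat e^b/\sqrt N)$ is $O_p(1)$. By Lemmas \ref{lem:stat} and \ref{lem:orth}(iv), its denominator is $\|a\|^2/N+o_p(1)$, which has a positive weak limit.
\end{proof}

This completes the proof of the main theorem. The following lemma serves only for Corollary \ref{cor}(i). Its halving argument is the sewing argument of rough path theory \citep{Gub,FP}; see \citet{LT} for its use with weighted sums.

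\begin{lemma}\label{lem:sew}
Let $H_0$ hold and $G:=G(\vt_0)$. Then $G'u=O_p(\sqrt N)$ and $\gamma_e>0$. Jointly with $\X_T\wto\X$,
\[
T^{-1/2}\Big(\sum_{t\le Ts}e_t,\ G'e\Big)\wto\gamma_e^{1/2}\Big(B_{e,\sigma}(s),\ \int_0^1\dot h(\X(r),\vt_0)\dd B_{e,\sigma}(r)\Big).
\]
\end{lemma}

\begin{proof}
Let $\bar\pi:=\sum_j\pi_j$. Partial sums of $v_{t-j}-v_t$ have $L^2$ norm at most $C|j|$, so those of $e_t-(u_t-\bar\pi'v_t)$ are bounded in $L^2$. With the tightness given by Lemma \ref{lem:mom}(i), the partial sum process of $e_t$ thus converges to $B_u-\bar\pi'B_x$, jointly with $\X_T$. Covariances converge too, since fourth moments are bounded. Hence this limit is uncorrelated with $B_x$, and so independent of it. Its variance at $s$ is $\gamma_e\int_0^s\sigma_e^2$, and $\gamma_e>0$ because $\Omega>0$.

Let $\varphi$ be a component of $\dot h(\cdot,\vt_0)$, and let $\xi$ be $u$ or $e$. Since $\max_t\|X_t\|=O_p(1)$, a smooth cutoff lets us assume that $\varphi$ and its first two derivatives are bounded. For an interval $\mathcal I$ of dates with first date $i$, let $|\mathcal I|$ be its number of dates divided by $T$, and put
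\[
A_{\mathcal I}:=T^{-1/2}\sum_{t\in\mathcal I}\xi_t,\quad\tilde A_{\mathcal I}:=T^{-1/2}\sum_{t\in\mathcal I}(X_t-X_i)\xi_t,\quad\Xi_{\mathcal I}:=\varphi(X_i)A_{\mathcal I}+\nabla\varphi(X_i)'\tilde A_{\mathcal I}.
\]
By Lemma \ref{lem:mom}(i), $A_{\mathcal I}$ and $X_t-X_i$, $t\in\mathcal I$, have $L^4$ norms at most $C|\mathcal I|^{1/2}$. The $L^2$ norm of $\tilde A_{\mathcal I}$ is at most $C|\mathcal I|$: the same lemma bounds its variance, and the summability of the autocovariances bounds its mean.

Split $\mathcal I$ into consecutive intervals $\mathcal I_1$ and $\mathcal I_2$, the latter starting at $j$. Then
\begin{align*}
\Xi_{\mathcal I_1}+\Xi_{\mathcal I_2}-\Xi_{\mathcal I}={}&\big[\varphi(X_j)-\varphi(X_i)-\nabla\varphi(X_i)'(X_j-X_i)\big]A_{\mathcal I_2}\\
&+\big[\nabla\varphi(X_j)-\nabla\varphi(X_i)\big]'\tilde A_{\mathcal I_2},
\end{align*}
which has $L^1$ norm at most $C|\mathcal I|^{3/2}$. Halving repeatedly, down to single dates, gives
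\begin{equation}\label{eq:sew}
E\Big|T^{-1/2}\sum_{t\in\mathcal I}\varphi(X_t)\xi_t-\Xi_{\mathcal I}\Big|\le C\sum_{n\ge0}2^n\big(2^{-n}|\mathcal I|\big)^{3/2}\le C|\mathcal I|^{3/2}.
\end{equation}
Taking all $N$ dates and $\xi=u$ proves that $G'u=O_p(\sqrt N)$.

Now let $\xi=e$, so that $E\tilde A_{\mathcal I}=0$. Fix $n$ and cut the dates into $n^2$ nearly equal intervals, arranged in $n$ groups of $n$ neighbors. The errors \eqref{eq:sew} add up to at most $C/n$. In the gradient terms, replace $\nabla\varphi(X_i)$ by its value at the start of the group. This costs at most $Cn^2\cdot n^{-1/2}\cdot n^{-2}$ in $L^1$. By Lemma \ref{lem:mom}(i), the sum of the $\tilde A_{\mathcal I}$ over one group has $L^2$ norm at most $Cn^{-3/2}$.

For large $T$, it follows that $T^{-1/2}\sum_t\varphi(X_t)e_t$ is within $Cn^{-1/2}$ in $L^1$ of $\sum_{\mathcal I}\varphi(X_i)A_{\mathcal I}$. As $T\to\infty$, the latter converges, jointly with the processes above, to a Riemann sum of $\gamma_e^{1/2}\int\varphi(\X)\dd B_{e,\sigma}$. Letting $n\to\infty$ finishes the proof \citep[Theorem 4.2]{Bill}.
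\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) By Lemmas \ref{lem:sew} and \ref{lem:orth}(iii), Proposition \ref{prop:res}(ii) applies to the original sample. Lemma \ref{lem:stat} then gives $S\hat e=SM_Ge+o_p(1)$ and $\hat e'W\hat e=e'We+o_p(N)$. The variance of $N^{-1}e'We$ is $O(l/N)$ by Lemma \ref{lem:mom}(i). By dominated convergence, its mean satisfies
\[
\sum_{|j|\le l}w(|j|,l)\gamma(j)\,N^{-1}\sum_t\sigma_e\Big(\frac tT\Big)\sigma_e\Big(\frac{t-j}T\Big)\to\gamma_e\bar\sigma_e^2.
\]
The factor $\gamma_e$ cancels, and Lemma \ref{lem:sew} yields $(\hat\eta,\X_T)\wto(\eta_\infty,\X)$. By Theorem \ref{thm}(i) and \eqref{eq:cont},
\[
p_T^b=1-\Lambda(\hat\eta\mid\X_T)+o_p(1)\wto1-\Lambda(\eta_\infty\mid\X).
\]
The limit is uniform, because $\Lambda(\cdot\mid\X)$ is the continuous conditional distribution function of $\eta_\infty$.

(ii) By \eqref{eq:H1}, $|1/\hat\eta|\le3l\|a\|^2/(N\|Sa\|^2)=O_p(l/T)$. If the variance estimate is nonnegative, then $\hat\eta\pto\infty$. Theorem \ref{thm}(ii) now gives $Ep_T^b=\Pr(\hat\eta^b>\hat\eta)\to0$.
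\end{proof}

\end{document}
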